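\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Secret Toehold Problem]{Secret Toehold Problem:\\ A comparison of public and hidden stakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A toehold is secret if the shareholders who receive a tender offer do not know how many shares the investor already owns. We study secret toeholds in the Bagnoli--Lipman model with $2n+1$ shares and one share per shareholder, considering equilibria with symmetric tendering and finitely many bids. Let the toehold be uniformly distributed on $\{0,\dots,L\}$, where $L\le n$. If it is public and $L=o(\sqrt n)$, then the probability of takeover tends to $\frac12$. We prove that if it is secret and $L/\log n\to\infty$, then this probability tends to $1$ in every such equilibrium. The logarithm is sharp: for $L\to\infty$ with $L=n^{o(1)}$, the worst equilibrium probability of failure is asymptotic to $\min\{1,L^{-1}\log_{3/2}\sqrt n\}$. The upper bound extends to every distribution with full support. For a fixed distribution and large $n$ we also find the unique outcome satisfying the D1 criterion. In it the investor's payoff is asymptotically multiplied by $\frac23$ for each share by which his toehold falls short of $L$.
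\end{abstract}
\maketitle

\section{Introduction}

An investor who makes a tender offer for a widely held firm may already own some of its shares. This stake is called a toehold. Grossman and Hart \cite{GH} observed that negligible shareholders free-ride on the improvement brought by the investor. Bagnoli and Lipman \cite{BL} showed that with finitely many shareholders the investor still earns a profit, since each of them is pivotal with positive probability; see also Holmstr\"om, Nalebuff \cite{HN} and Harrington, Prokop \cite{HP}. For a firm with $2n+1$ shares, Banakh, Banakh, Vovk and Trisch \cite{BBVT} compared the offers made with no toehold and with a toehold of one share. The two prices differ by about $\frac1{2\sqrt{\pi n}}$, and \cite[Remark~1]{BBVT} reads this difference as the price of the information that the toehold exists. In their model, however, everybody has this information. We ask what happens if the shareholders do not have it.

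The difference of the prices is small, but it is paid on about $n$ shares. In total it amounts to half of the investor's profit, which is about $\sqrt{n/\pi}$. So concealing even one share matters, and the shareholders should read the bid as a signal of the toehold.

Signaling in tender offers was studied by Shleifer, Vishny \cite{SV}, Hirshleifer, Titman \cite{HT}, Chowdhry, Jegadeesh \cite{CJ} and Burkart, Lee \cite{BuL}. There the private information concerns the gains from the takeover, and the stake is observed. In particular, the idea that a low bid is made credible by a risk of failure appears in \cite{HT}. Kyle and Vila \cite{KV} study purchases that are concealed from the stock market before a bid. In our model the gains are commonly known, and the only secret is the number of shares which the investor still needs. We know of no earlier analysis of this game. It violates the usual single-crossing condition. Its preferences are double-crossing, a situation studied for a continuum of types by Chen, Ishida and Suen \cite{CIS}. We use the recursive construction of separating equilibria due to Riley \cite{R}, the D1 criterion of Banks, Sobel \cite{BS} and Cho, Kreps \cite{CK}, and the local argument against pooling of Cho and Sobel \cite{CS}.

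The models and the results are described in Section~2. Theorem~\ref{t:bounds} is the main result and needs no equilibrium refinement. If no value of the toehold has probability above $p$, then the takeover fails with probability at most $p(\log_{3/2}\sqrt n+O(1))$, and the investor's expected gain over the sure bid $1$ is at most $(5+o(1))p\sqrt{n/\pi}$. Theorem~\ref{t:sharp} shows that equilibria always exist and that the term $\log_{3/2}\sqrt n$ is asymptotically sharp. Theorem~\ref{t:D1} determines the D1 outcome for all $n$ when the toehold is $0$ or $1$, and for large $n$ when it has a fixed distribution. Throughout, the toehold is exogenous, shareholders tender symmetrically as in \cite{BBVT}, and the investor randomizes over finitely many bids. The proofs are given in Section~3.

\section{Models}

A firm has $N=2n+1$ shares, and control requires $K=n+1$ of them. We put $q=K/N$. A share is worth $1$ if the investor obtains control and $0$ otherwise. The investor owns $m\le n$ shares, and we call $m$ his {\em type}. Each of the other $N-m$ shares belongs to a different shareholder. The investor makes an unconditional bid $x\in[0,1]$ per share, and the shareholders tender independently with a common probability $\sigma$.

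If a given shareholder refuses, then the investor ends with $Z_m=m+\mathrm{Bin}(2n-m,\sigma)$ shares. Consider the following functions of $\sigma$:
\begin{gather*}
X_m=\Prob(Z_m>n),\qquad \delta_m=\Prob(Z_m=n)=\tbinom{2n-m}{n}\sigma^{n-m}(1-\sigma)^n,\\
Y_m=1-X_m,\qquad P_m=X_m+\sigma\delta_m,\qquad R_m=N\sigma\delta_m,\qquad V_m=mX_m+R_m.
\end{gather*}
Here $X_m$ is the value of a retained share, $\delta_m$ is the probability that its owner is pivotal, and $P_m$ is the probability of takeover. Directly from the definitions,
\begin{equation}\label{e:basic}
X_m'=\frac{n\delta_m}{1-\sigma},\qquad X_{m+1}-X_m=\frac{n\delta_m}{2n-m},\qquad \sigma\delta_{m+1}=\frac{n-m}{2n-m}\,\delta_m .
\end{equation}
So $X_m$ is an increasing bijection of $[0,1]$. We denote its inverse by $s_m$. The cost of the toehold is sunk, and the payoff of the investor is
\begin{equation}\label{e:u}
u_m(x,\sigma)=mP_m+(N-m)\sigma(X_m+\delta_m-x)=V_m+(N-m)\sigma(X_m-x).
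\end{equation}
Passing from $Z_m$ to $Z_m+1$ shares adds $K$ to the value of his holding if $Z_m=n$, and adds $1$ if $Z_m>n$. Conditioning on the decision of one shareholder, we get
\begin{align}
u_{m+1}-u_m&=K(1-\sigma)\delta_m+(1-\sigma)X_m+\sigma x,\label{e:du}\\
\partial u_m/\partial\sigma&=(N-m)(K\delta_m+X_m-x).\label{e:us}
\end{align}
Together with (\ref{e:basic}) and (\ref{e:u}), these equalities yield
\begin{equation}\label{e:V}
V_m'=(N-m)\frac{K-N\sigma}{1-\sigma}\,\delta_m,\qquad V_{m+1}-V_m=X_m+(K-N\sigma)\delta_m .
\end{equation}
Thus $V_m$ strictly increases from $0$ on $[0,q]$ and strictly decreases to $m$ on $[q,1]$.

We compare two regimes.
\smallskip

$\mathbf 0$. With a {\em public toehold} the shareholders know $m$. Their indifference means that $x=X_m(\sigma)$, so the investor earns $V_m(\sigma)$ and chooses $\sigma=q$. For $m\in\{0,1\}$ these are the tender offers of \cite{BBVT}. By \cite[Theorem~4]{BBVT}, $X_0(q)\to\frac12$ and
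$$\Pi:=V_0(q)=\sqrt{n/\pi}\,\big(1+O(1/n)\big).$$
By (\ref{e:V}), $\Pi\le V_m(q)\le\Pi+m$. Lemma~\ref{l:est}(3) below gives $\delta_m(q)=O(n^{-1/2})$. Hence, uniformly for $m\le L=o(\sqrt n)$,
\begin{equation}\label{e:public}
P_m(q)\to\tfrac12\qquad\text{and}\qquad V_m(q)-m\sim\Pi .
\end{equation}

$\mathbf 1$. With a {\em secret toehold} the type is drawn from $\{0,\dots,L\}$, where $1\le L\le n$, according to commonly known probabilities $\pi_m>0$, called the {\em prior}. The $m$ shares come from a uniformly random set of the $N$ original shareholders. The remaining shareholders observe only the bid.

An {\em equilibrium} consists of finitely supported distributions $\mu_0,\dots,\mu_L$ of bids and, for every $x\in[0,1]$, a probability vector of beliefs $(\beta_m(x))_{m=0}^L$ and a {\em response} $\sigma(x)$, such that:
\begin{itemize}
\item if some type uses $x$, then $\beta_m(x)$ is proportional to $\pi_m(N-m)\mu_m(x)$;
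\item $\sum_m\beta_m(x)X_m(\sigma(x))=x$ for every $x$;
\item each bid used by type $m$ maximizes $u_m(x,\sigma(x))$.
\end{itemize}
The first condition is Bayes' rule for a shareholder who knows that she still has her share. The second describes the unique symmetric equilibrium among the shareholders.

Let $U_m$ be the equilibrium payoff of type $m$. The bid $1$ is accepted by everybody, so $U_m\ge m$. For a function $f$ of $\sigma$ write $\E_mf=\sum_x\mu_m(x)f(\sigma(x))$. The {\em probability of failure} and the investor's {\em expected gain} are
$$F=\sum_{m=0}^L\pi_m\E_m(1-P_m),\qquad \Gamma=\sum_{m=0}^L\pi_m(U_m-m).$$

\begin{theorem}\label{t:bounds}
There are absolute constants $C$ and $n_0$ such that for $n\ge n_0$, every $L\le n$ and every prior, each equilibrium satisfies
$$F\le p\,\big(\log_{3/2}\sqrt n+C\big)\qquad\text{and}\qquad\Gamma\le p\,\big(5+Cn^{-1/3}\big)\Pi,$$
where $p=\max_m\pi_m$.
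\end{theorem}

\begin{theorem}\label{t:sharp} The following statements hold for every prior.
\begin{enumerate}
\item For all $1\le L\le n$ an equilibrium exists.
\item Let $n$ exceed a suitable absolute constant, and let $d$ be an integer with $1\le d\le L-3$ and $(3/2)^d\le\sqrt n/(20L)$. Then there is an equilibrium in which, for each $0\le i\le d$, type $L-i$ takes over the firm with probability at most $\frac76(\frac23)^i$.
\end{enumerate}
\end{theorem}

The next corollary should be compared with (\ref{e:public}).

\begin{corollary}\label{c}
Let the prior be uniform on $\{0,\dots,L\}$, where $L=L(n)\le n$, and let $F^*$ be the supremum of $F$ over all equilibria. If $L/\log n\to\infty$, then $F^*\to0$. If $L\to\infty$ and $L=n^{o(1)}$, then
$$F^*\sim\min\Big\{1,\frac{\log_{3/2}\sqrt n}{L}\Big\}.$$
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{t:bounds} with $p=\frac1{L+1}$. For the lower bound apply Theorem~\ref{t:sharp}(2) with $d=\min\{L-3,\lfloor\log_{3/2}\frac{\sqrt n}{20L}\rfloor\}$. It gives $F\ge(d+1-\frac72)/(L+1)$.
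\end{proof}

To obtain a single prediction we restrict the beliefs at unused bids. The responses to $x$ which are compatible with some belief form the interval $I(x)=[s_L(x),s_0(x)]$. Put
$$D_m(x)=\{\sigma\in I(x):u_m(x,\sigma)>U_m\},\quad \bar D_m(x)=\{\sigma\in I(x):u_m(x,\sigma)\ge U_m\}.$$
A {\em D1 equilibrium} is an equilibrium in which, at every unused bid $x$, we have $\beta_m(x)=0$ whenever $\bar D_m(x)\subset D_i(x)\ne\emptyset$ for some $i\ne m$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z_d=\sqrt{2d\ln(3/2)}$.

\begin{theorem}\label{t:D1}
Fix $L$ and the prior. Let $n$ be arbitrary if $L=1$, and sufficiently large if $L\ge2$. Then a D1 equilibrium exists, and all D1 equilibria prescribe the same bids. Each type $m$ makes a single bid $x_m$, and these bids are distinct. Moreover:
\begin{enumerate}
\item Type $L$ makes his public bid $X_L(q)$. A type $m<L$ underbids, that is, $x_m<X_m(q)$, if $m=0$, or if $m=1$ and $L\ge4$. Every other type $m<L$ overbids, that is, $x_m>X_m(q)$.
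\item As $n\to\infty$, we have $U_m=(\frac23)^{L-m}\,\Pi+O(1)$.
\item As $n\to\infty$, the bid and the probability of takeover of type $m$ both tend to $\Phi(-z_{L-m})$ if he underbids, and to $\Phi(z_{L-m})$ otherwise.
\end{enumerate}
\end{theorem}

\begin{remark}
For $L=1$ and large $n$, the investor without a toehold loses a third of his profit because he might have had one. His probability of takeover drops from about $\frac12$ to about $\Phi(-z_1)\approx0.184$. The difference of the two prices, which tends to zero for public toeholds, now tends to $\frac12-\Phi(-z_1)\approx0.316$. For $L=4$ the limits of $x_0,\dots,x_4$ are approximately $0.036$, $0.059$, $0.899$, $0.816$, $0.5$.
\end{remark}

\begin{remark}
For the uniform prior, Theorem~\ref{t:D1}(2) gives $\Gamma/(p\Pi)\to3(1-(\frac23)^{L+1})$. So the best constant in the second bound of Theorem~\ref{t:bounds} lies between $3$ and $5$. We do not determine it.
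\end{remark}

\subsection{A firm with 3 shares}
For $n=L=1$ type $1$ bids $\frac23$ and earns $\frac43$. If type $0$ is recognized and obtains the response $\sigma$, then he bids $\sigma^2$. By copying this bid, type $1$ would earn $4\sigma-\sigma^2-2\sigma^3$. In the D1 equilibrium $\sigma\approx0.410$ is the smaller root of $4\sigma-\sigma^2-2\sigma^3=\frac43$ in $[0,1]$. Hence for type $0$:
\begin{itemize}
\item the bid is about $0.168$, against $4/9$ in the public regime;
\item the probability of takeover is about $0.366$, against $20/27$;
\item the profit is about $0.594$, against $8/9$.
\end{itemize}

\section{Analytic estimates for the parameters of the models}

\subsection{Auxiliary lemmas}
In this subsection $M=N-m$.

\begin{lemma}\label{l:est} For $0\le m\le n$ and $\sigma\in[0,1]$:
\begin{enumerate}
\item $-(m+1)\le(N\sigma-K)\delta_m\le1$;
\item $\delta_m\le\exp\big(-(m+(2n-m)\sigma-n)^2/n\big)$;
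\item $R_m\le\bar R:=\sqrt{NK/(2\pi n)}=(1+O(1/n))\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We may assume that $\sigma<1$. Then $Z_m$ is unimodal with a mode $\nu=m+\lfloor M\sigma\rfloor$, so $(|\nu-n|+1)\delta_m\le1$. It remains to note that $N\sigma-1<\nu\le N\sigma+m$.

2. By Hoeffding's inequality \cite{H}, a binomial variable with at most $2n$ trials deviates from its mean by at least $t$ in a given direction with probability at most $e^{-t^2/n}$.

3. Put $k=K-m$, so that $M=k+n$ and $R_m=\frac{Nk}M\binom Mk\sigma^k(1-\sigma)^n$. This is maximal at $\sigma=k/M$. By \cite{Ro}, $j!=\sqrt{2\pi j}\,(j/e)^je^{\rho_j}$ with $\frac1{12j+1}<\rho_j<\frac1{12j}$. Hence $R_m\le\frac{Nk}M\sqrt{M/(2\pi kn)}$, which is at most $\bar R$ because $k/M\le q$.
\end{proof}

To compare the preferences of neighboring types, for $m<n$ put
$$h_m(\sigma)=\frac{u_{m+1}(x,\sigma)-(m+1)}{N-m-1}-\frac{u_m(x,\sigma)-m}{N-m}.$$
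By (\ref{e:u}), this does not depend on $x$. Put also $\tau_m=\big(1+\frac{n^2}{K(n-m)}\big)^{-1}$, so that $q=\tau_0>\tau_1>\dots>\tau_{n-1}$.

\begin{lemma}\label{l:h} For $0\le m<n$:
\begin{enumerate}
\item $h_m$ strictly increases on $[0,\tau_m]$ and strictly decreases on $[\tau_m,1]$;
\item $(2n-m)h_m\ge K(1-\sigma)\delta_m-2Y_m$;
\item if $m\le n-2$ and $h_m(\sigma)>0$, then $h_{m+1}(\sigma)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item follows from (\ref{e:us}) and (\ref{e:basic}), which give
$$h_m'=K(\delta_{m+1}-\delta_m)+X_{m+1}-X_m=\frac{K(n-m)-(K(n-m)+n^2)\sigma}{(2n-m)\sigma}\,\delta_m .$$
Evaluating $h_m$ at $x=X_m(\sigma)$ with the help of (\ref{e:du}), we get
\begin{align*}
M(M-1)h_m&=\big(MK(1-\sigma)+N\sigma\big)\delta_m-NY_m\\
&=\big(K(n-m)+n^2\big)(1-\sigma)\delta_m-N\,\Prob(Z_m<n).
\end{align*}
The first line implies the second item, as $N<2M$. It also shows that $h_m(0)<0=h_m(1)$. For $0<\sigma<1$ divide the second line by $(n-m)\delta_m$. We see that $h_m(\sigma)>0$ if and only if
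$$N\sum_{t=1}^{n-m}\frac{\prod_{i=1}^{t-1}(n-m-i)}{\prod_{i=1}^t(n+i)}\Big(\frac{1-\sigma}\sigma\Big)^t<(1-\sigma)\Big(K+\frac{n^2}{n-m}\Big).$$
The left side decreases in $m$ and the right side increases. This proves the third item.
\end{proof}

Let $u_{m,b}(\sigma)=u_m(X_b(\sigma),\sigma)$ be the payoff of type $m$ who is believed to be of type $b$. It is nonincreasing in $b$.

\begin{lemma}\label{l:mimic} For $0\le m<n$:
\begin{enumerate}
\item $u_{m,m+1}\le m+\frac12R_m$, and $u_{m,m+1}$ is nondecreasing on $[0,q]$;
\item if $m+2\le b\le n$, then $u_{m,b}\le m$ on $[0,q]$ and $u_{m,b}\le m+\frac12$ on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{e:basic}) and (\ref{e:u}), $u_{m,m+1}=mX_m+\sigma\delta_m\big(N-\frac{Mn}{M-1}\big)\le mX_m+\frac12R_m$. Further,
$$u_{m,m+1}'=M\delta_m\Big[K-\frac n{2n-m}\Big(1+\frac{n-m}{1-\sigma}\Big)\Big].$$
The bracket decreases in $\sigma$ and equals $\frac{nm}{2n-m}\ge0$ at $\sigma=q$. Next,
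$$u_{m,m+1}-u_{m,m+2}=\frac{Mn(n-m)}{(M-1)(M-2)}\,\delta_m\ge\frac{n-m}2\Big(1+\frac1n\Big)\delta_m\ge\frac{K-2m}2\,\delta_m .$$
Hence $u_{m,b}\le m(X_m+\delta_m)+\frac12(N\sigma-K)\delta_m$. Now use $X_m+\delta_m\le1$ and Lemma~\ref{l:est}(1).
\end{proof}

The last lemma says that when several types use the same bid, the low types overpay.

\begin{lemma}\label{l:bayes}
In every equilibrium, $\sum_{m\le j}\pi_mU_m\le\sum_{m\le j}\pi_m\E_mV_m$ for all $j\le L$, with equality for $j=L$.
\end{lemma}

\begin{proof}
By (\ref{e:u}), the left side minus the right side equals
$$\sum_x\sigma(x)\sum_{m\le j}\pi_m(N-m)\mu_m(x)\big(X_m(\sigma(x))-x\big).$$
For $j=L$ each inner sum vanishes by the first two conditions of equilibrium. Since $X_m(\sigma(x))-x$ is nondecreasing in $m$, the partial sums are nonpositive.
\end{proof}

\subsection{Proof of Theorem~\ref{t:bounds}}
By Lemma~\ref{l:bayes}, the payoffs of the low types must be covered by the terms $R_m$. On the other hand, each such term raises the payoffs of all higher types by about $\frac12R_m$. We show that this forces geometric growth, which can last for only logarithmically many steps.

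Let $n$ be large. All implied constants in this proof are absolute. Put
\begin{gather*}
\omega_m=\pi_m/p\le1,\qquad e_m=U_m-m\ge0,\qquad r_m=\E_mR_m,\qquad y_m=\E_mY_m,\\
g_m=\max\{0,\,r_m-5y_m-1/N\}\le\bar R,\qquad G_j=\sum_{m\le j}\omega_mg_m,\qquad G_{-1}=0.
\end{gather*}
We have $\E_mV_m-m=r_m-my_m\le g_m+(5-m)y_m+1/N$. Since $\sum_{m<5}(5-m)=15$, Lemma~\ref{l:bayes} yields
\begin{equation}\label{e:budget}
\sum_{m\le j}\omega_me_m\le\sum_{m\le j}\omega_m(\E_mV_m-m)\le G_j+16-\sum_{6\le m\le j}\omega_m(m-5)y_m .
\end{equation}

1. Put $\kappa=\frac12-2n^{-1/3}\ge\frac25$ and $\kappa_j=\kappa(1-j/N)$. We claim that
\begin{equation}\label{e:rent}
e_j\ge\kappa_jG_{j-1}\qquad\text{for all }j\le L.
\end{equation}
If $\sigma\le\frac12+n^{-1/3}$, then $K(1-\sigma)\ge\kappa N\sigma$. Otherwise $R_m\le Ne^{-4n^{1/3}}\le1/N$ by Lemma~\ref{l:est}(2). In both cases Lemma~\ref{l:h}(2) gives
\begin{equation}\label{e:hlow}
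(2n-m)h_m\ge\kappa(R_m-5Y_m-1/N).
\end{equation}
Let $\varepsilon_m=e_m/(N-m)\ge0$, and let $\sigma$ be the response to a bid used by type $m$. The neighboring types do not gain by copying this bid, so
$$\varepsilon_{m+1}-\varepsilon_m\ge h_m(\sigma)\quad(m<L),\qquad \varepsilon_m-\varepsilon_{m-1}\le h_{m-1}(\sigma)\quad(m>0).$$
By Lemma~\ref{l:h}(3), once an increment of the sequence $(\varepsilon_m)$ is positive, all later increments are positive. If $g_m>0$ and $m<L$, then averaging (\ref{e:hlow}) gives $\varepsilon_{m+1}-\varepsilon_m\ge\kappa g_m/N>0$. Hence the inequality $\varepsilon_{m+1}-\varepsilon_m\ge\kappa g_m/N$ holds for all $m<L$ starting from the first index with $g_m>0$. Summing, we get $\varepsilon_j\ge\frac\kappa N\sum_{m<j}g_m$, which implies (\ref{e:rent}).
\smallskip

2. Put $S_j=\sum_{m\le j}\omega_mG_{m-1}$. By (\ref{e:budget}) and (\ref{e:rent}),
\begin{equation}\label{e:S}
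\kappa_jS_j\le G_j+16 .
\end{equation}
Since $0\le G_m-G_{m-1}\le\omega_m\bar R\le\bar R$, we also have
$$\bar RS_j\ge\sum_{m\le j}(G_m-G_{m-1})G_{m-1}=\frac12\Big(G_j^2-\sum_{m\le j}(G_m-G_{m-1})^2\Big)\ge\frac{G_j(G_j-\bar R)}2.$$
Thus $\kappa_jG_j(G_j-\bar R)\le2\bar R(G_j+16)$, which forces $G_j\le(1+2/\kappa_j)\bar R+16$. For $J=\min\{L,\lfloor n^{2/3}\rfloor\}$ we have $\kappa_J=\frac12-O(n^{-1/3})$. Also $\kappa_L\ge\frac15$. Therefore
$$G_J\le(5+O(n^{-1/3}))\Pi\qquad\text{and}\qquad G_L=O(\sqrt n).$$
If $m>n^{2/3}$, then $\E_mV_m-m\le V_m(q)-m\le R_m(q)\le Ne^{-n^{1/3}/4}$ by Lemma~\ref{l:est}(2). So Lemma~\ref{l:bayes} for $j=L$ and the second inequality of (\ref{e:budget}) for $j=J$ give $\Gamma/p\le G_J+17$. This is the required bound on $\Gamma$.
\smallskip

3. Since $1-P_m\le Y_m$, we have $F\le p\sum_m\omega_my_m$. By (\ref{e:budget}), the types $m>J$ contribute at most $(G_L+16)/(n^{2/3}-5)=o(1)$ to this sum. The types with $G_m<1$ form an initial segment, and by (\ref{e:budget}) they contribute at most $6+17$.

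The remaining types, if there are any, form an interval $a\le m\le J$ with $G_a\ge1$. It suffices to bound their total weight $\sum\omega_m$. Put $T_m=\kappa_JS_m-16$. By (\ref{e:S}), $-16\le T_m\le G_m$ for $m\le J$. Hence for $a<m\le J$
$$T_m-T_{m-1}=\kappa_J\omega_mG_{m-1}\ge\kappa_J\omega_m\max\{1,T_{m-1}\}.$$
So the types $m>a$ with $T_m<1$ have total weight at most $17/\kappa_J$. After the first index with $T_m\ge1$ we have
$$T_m\ge(1+\kappa_J\omega_m)T_{m-1}\ge(1+\kappa_J)^{\omega_m}T_{m-1}.$$
The types after this index therefore have total weight at most $\log_{1+\kappa_J}G_J\le\log_{3/2}\sqrt n+O(1)$. At most two types have not been counted, and each has weight at most $1$. This proves the bound on $F$.\qed

\subsection{Proof of Theorem~\ref{t:sharp}}
We shall choose numbers $\sigma_m\in(0,1]$ and put $x_m=X_m(\sigma_m)$ and $U_m=V_m(\sigma_m)$, so that for every $m$:
\begin{itemize}
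\item[(A)] $u_{i,m}(\sigma_m)\le U_i$ for all $i>m$;
\item[(B)] $u_{m,b}(\sigma_b)\le U_m$ for all $b>m$, and $u_{m,L}(\sigma)\le U_m$ for all $\sigma\in[0,1]$.
\end{itemize}
Condition (A) implies that the bids smaller than $1$ are distinct. Indeed, if $x_m=x_i<1$ and $m<i$, then $\sigma_m>\sigma_i$, and (\ref{e:us}) gives $u_i(x_i,\sigma_m)>u_i(x_i,\sigma_i)=U_i$. The response to the bid $1$ does not depend on the belief. So (A) and (B) give an equilibrium in which type $m$ bids $x_m$ and every unused bid is attributed to type $L$.

Put $\sigma_L=q$. Then (B) holds for $m=L$. Put $j=L$ in case (1) and $j=L-d\ge3$ in case (2).
\smallskip

1. This step concerns case (2) only. Let $\theta=\frac32+n^{-1/4}$ and $A_m=\theta^{m-L}V_L(q)$. We have $d=O(\log n)$ and $L\le\sqrt n$. For $m\ge j-1$ and large $n$,
$$A_m\ge(1-o(1))\big(\tfrac23\big)^{d+1}\sqrt{n/\pi}\ge(1-o(1))\tfrac{40}{3\sqrt\pi}L\ge7L.$$
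By (\ref{e:V}),
\begin{equation}\label{e:Rq}
V_m(q)\ge R_m(q)\ge V_m(q)-m\ge V_L(q)-L\ge\tfrac67A_L .
\end{equation}
So for $j-1\le m<L$ the equation $V_m(\sigma)=A_m$ has a root on each side of $q$. For $j\le m<L$ let $\sigma_m$ be the smaller root. Then $U_m=A_m$ for $j\le m\le L$.

We claim that for $j-1\le m<L$ both roots satisfy $u_{i,m}(\sigma)\le A_i$ for all $i>m$. At a root we have $R_m\ge A_m-m\ge1$, so $\delta_m\ge1/N$. Lemma~\ref{l:est}(2) then gives $\sigma=\frac12+O(\sqrt{\log n/n})$. Applying (\ref{e:basic}) at most $d$ times, we obtain for $m\le l<L$
$$\delta_l=(1+O(n^{-1/3}))\delta_m,\qquad X_l=X_m+O(\delta_m\log n).$$
By (\ref{e:du}) and $m\ge2$, at the point $(X_m(\sigma),\sigma)$ we have
$$u_{l+1}-u_l\le K(1-\sigma)\delta_l+X_l\le(\theta-1)R_m+X_m\le(\theta-1)A_m .$$
Hence $u_{i,m}(\sigma)\le(1+(i-m)(\theta-1))A_m\le\theta^{i-m}A_m=A_i$, as claimed.

The ratio $X_m/(\sigma\delta_m)$ is a positive combination of the functions $\sigma^{t-1}(1-\sigma)^{-t}$ with $t\ge1$. So $P_m/R_m$ increases in $\sigma$, and (\ref{e:Rq}) gives for $j\le m\le L$
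$$P_m(\sigma_m)\le\frac{R_m(\sigma_m)}{R_m(q)}\le\frac{7A_m}{6A_L}\le\frac76\Big(\frac23\Big)^{L-m}.$$

2. In both cases define $\sigma_m$ for $m=j-1,\dots,0$ recursively as a maximizer of $V_m$ on the compact set
$$\Sigma_m=\{\sigma\in[q,1]:u_{i,m}(\sigma)\le U_i\text{ for all }i>m\}.$$
Inductively $U_i\ge i$ for $i>m$, so $1\in\Sigma_m$ and $U_m\ge m$. Now (A) holds for all $m$. In case (2) the larger root from step~1 shows that $U_{j-1}\ge A_{j-1}$.
\smallskip

3. Let us check (B) in case (2) for $j-1\le m<L$. If $b\ge m+2$, then $u_{m,b}\le m+\frac12<A_m$ by Lemma~\ref{l:mimic}(2). Let $b=m+1$. By (\ref{e:V}), $R_m(\sigma_{m+1})\le V_{m+1}(\sigma_{m+1})=A_{m+1}$, and $R_{L-1}(\sigma)\le V_{L-1}(q)\le A_L$ for every $\sigma$. So by Lemma~\ref{l:mimic}(1) the payoffs in question are at most $L+\frac12A_{m+1}\le(\frac17+\frac\theta2)A_m<A_m\le U_m$.
\smallskip

4. For the remaining types ($m<L$ in case (1) and $m\le j-2$ in case (2)) we prove (B) by downward induction. Let $u_{m,b}(\sigma)$ be one of the payoffs in (B).

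If $\sigma<q$, then $b\ge j$. Either $b\ge m+2$, and then $u_{m,b}(\sigma)\le m\le U_m$ by Lemma~\ref{l:mimic}(2), or we are in case (1) with $b=m+1=L$. In the latter situation Lemma~\ref{l:mimic}(1) allows us to replace $\sigma$ by $q$.

So let $\sigma\ge q$ and $u_{m,b}(\sigma)>m$. Since $u_{m,b}(\sigma)\le V_m(\sigma)$, there is $s\in[\sigma,1]$ with $V_m(s)=u_{m,b}(\sigma)$. Type $m$ is indifferent between $(X_m(s),s)$ and $(X_b(\sigma),\sigma)$, and all functions $h_l$ decrease on $[q,1]$. Hence $u_{i,m}(s)\le u_{i,b}(\sigma)$ for all $i>m$. The right side is at most $U_i$ by (A) and the induction hypothesis. Thus $s\in\Sigma_m$ and $u_{m,b}(\sigma)=V_m(s)\le U_m$.\qed

\subsection{Proof of Theorem~\ref{t:D1}}
Here the implied constants may depend on $L$ and the prior. For $L=1$ asymptotic estimates are used only for items (2) and (3).

Note that $K(1-\sigma)\delta_m=\frac nNR_m+(K-N\sigma)\delta_m$. So (\ref{e:du}), (\ref{e:V}) and Lemma~\ref{l:est} imply that, uniformly in $x,\sigma\in[0,1]$,
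\begin{equation}\label{e:unif}
V_m=V_0+O(1),\qquad u_{m+1}-u_m=\tfrac12V_0+O(1).
\end{equation}
For $\sigma=\frac12+\frac z{2\sqrt N}$ the de Moivre--Laplace theorems give, locally uniformly in $z$,
\begin{equation}\label{e:clt}
\sqrt N\delta_m\to2\varphi(z),\qquad X_m\to\Phi(z),\qquad V_0/\Pi\to e^{-z^2/2}.
\end{equation}
For $0<x<1$ formula (\ref{e:us}) can be written as
$$\frac{\partial u_m/\partial\sigma}{(N-m)\delta_m}=K-x+(1-x)\frac{\Prob(Z_m>n)}{\delta_m}-x\frac{\Prob(Z_m<n)}{\delta_m},$$
and the right side strictly increases in $\sigma$. Since $u_m(x,0)=0$, we conclude:
\begin{itemize}
\item[(M)] if $0<x<1$ and $u_m(x,\sigma)>0$, then $u_m(x,\cdot)$ strictly increases on $[\sigma,1]$.
\end{itemize}

1. {\em In every equilibrium $U_m>m$, so all used bids lie in $(0,1)$.} If $Q$ is the final holding of the investor, then
$$u_m(x,\sigma)-m=(N-m)\sigma(1-x)-\E[Q;\,Q\le n].$$
As $x\uparrow1$, the response $\sigma=\sigma(x)<1$ tends to $1$, and $1-x\ge Y_L(\sigma)\ge\sigma^n(1-\sigma)^n$. The event $Q\le n$ requires $n+1$ refusals, so for fixed $n$ the last term is $O((1-\sigma)^{n+1})$. Hence bids close to $1$ yield more than $m$. The same formula shows that $u_m(x,\sigma)>m$ implies $x<1$.
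\smallskip

2. {\em In a D1 equilibrium there are no $m,x,\sigma$ such that}
\begin{equation}\label{e:star}
x\ge X_m(\sigma),\qquad u_m(x,\sigma)>U_m,\qquad u_i(x,\sigma)<U_i\ \text{ for all }i>m.
\end{equation}
Otherwise, increasing $x$ slightly, we may assume that $x\in(0,1)$ is unused. We have $s_m(x)\ge\sigma$. By (M), $s_m(x)\in D_m(x)$ and $\bar D_i(x)\subset I(x)\cap(\sigma,1]\subset D_m(x)$ for $i>m$. So the belief at $x$ is concentrated on the types not exceeding $m$. Then $\sigma(x)\ge s_m(x)\ge\sigma$, and by (M) type $m$ gains by bidding $x$.
\smallskip

3. {\em In a D1 equilibrium no bid is used by two types.} Suppose that $x$ is such a bid, $\sigma$ is its response, and $m$ is the lowest type using it. Then $x>X_m(\sigma)$.

If $\sigma\le\tau_{L-1}$, take $s$ slightly below $\sigma$. If $\sigma\ge q$, take $s$ slightly above $\sigma$. By Lemma~\ref{l:h}(1), $h_l(s)<h_l(\sigma)$ for all $l<L$. Choose $x'>X_m(s)$ with $u_m(x',s)=U_m$. Then $u_i(x',s)<u_i(x,\sigma)\le U_i$ for $i>m$, and a slight decrease of $x'$ produces (\ref{e:star}). Therefore $\tau_{L-1}<\sigma<q$, which is impossible for $L=1$.

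Let $L\ge2$, and let $a<L$ be the lowest type which shares some bid with another type. The response to this bid is $\frac12+O(1/n)$. By (\ref{e:unif}) and (\ref{e:clt}),
\begin{equation}\label{e:pool}
U_i\ge U_a+(i-a)\big(\tfrac12-o(1)\big)\Pi\qquad\text{for }i\ge a.
\end{equation}
The types $m<a$ are revealed by their bids, so $U_m=\E_mV_m$. Lemma~\ref{l:bayes} then gives $\sum_{i\ge a}\pi_iU_i\le(\Pi+L)\sum_{i\ge a}\pi_i$. Together with (\ref{e:pool}), this yields $U_a\le(1-\frac12\pi_L+o(1))\Pi$. Choose $s$ with $V_a(s)=(1-\frac14\pi_L)\Pi$, and then $x'\in[X_a(s),1)$ with $u_a(x',s)=U_a+1$. By (\ref{e:unif}) and (\ref{e:pool}), for $i>a$ and large $n$,
$$u_i(x',s)=U_a+\tfrac{i-a}2\big(1-\tfrac14\pi_L\big)\Pi+O(1)<U_i .$$
This contradicts step~2.
\smallskip

4. {\em The payoffs.} For $m<L$ let $\psi_m=u_{m+1,m}$. Then $\psi_m(0)=0$, $\psi_m(1)=m+1$, $\psi_m(q)>V_{m+1}(q)$, and
$$\psi_m'=\delta_m\Big[\frac{K(n-m)}\sigma+n-\frac{n(2n-m)\sigma}{1-\sigma}\Big].$$
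The bracket strictly decreases, so $\psi_m$ first increases and then decreases. Put $W_L=V_L(q)$. Given $W_{m+1}\in(m+1,V_{m+1}(q)]$, the equation $\psi_m=W_{m+1}$ has exactly two roots $\sigma_m^-<q<\sigma_m^+<1$. Put
$$W_m=\max\{V_m(\sigma_m^-),V_m(\sigma_m^+)\}\in(m,V_m(q)).$$
By (\ref{e:unif}), $\psi_m=\frac32V_0+O(1)$. By induction, both $W_m$ and $V_0(\sigma_m^\pm)$ equal $(\frac23)^{L-m}\Pi+O(1)$. Since $1+\frac k2<(\frac32)^k$ for $k\ge2$, for large $n$ we get
\begin{equation}\label{e:far}
u_{i,m}(\sigma_m^\pm)=\big(1+\tfrac{i-m}2\big)W_m+O(1)<W_i\qquad\text{for }m+2\le i\le L.
\end{equation}

We claim that $U_m=W_m$ in every D1 equilibrium. For $m=L$, step~3 gives $U_L\le W_L$ and step~2 gives $U_L\ge W_L$. In particular, type $L$ obtains the response $q$. Let $m<L$, and assume that $U_i=W_i$ for $i>m$. The response $\sigma$ to a bid of type $m$ satisfies $U_m=V_m(\sigma)$ and $\psi_m(\sigma)\le W_{m+1}$. So $\sigma\notin(\sigma_m^-,\sigma_m^+)$ and $U_m\le W_m$. If $s$ lies just outside $[\sigma_m^-,\sigma_m^+]$, then $u_{i,m}(s)<U_i$ for all $i>m$, by the shape of $\psi_m$ and (\ref{e:far}). Step~2 gives $V_m(s)\le U_m$. Hence $U_m=W_m$, and $\sigma$ is a root $\sigma_m^\pm$ at which $V_m$ is the larger.

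By (\ref{e:clt}) and the unimodality of $V_0$, the roots $\sigma_m^\pm$ correspond to $z\to\pm z_{L-m}$. Thus uniqueness and items (1)--(3) will follow once we know which root is better.
\smallskip

5. {\em The choice of the root.} For $m=0$ we have $\psi_0'=\frac nN\cdot\frac{1+\sigma}\sigma V_0'$. Integration by parts gives, for every $n$,
$$V_0(\sigma_0^+)-V_0(\sigma_0^-)=-\frac Nn\int_{\sigma_0^-}^{\sigma_0^+}\frac{\psi_0(\sigma)-W_1}{(1+\sigma)^2}\,d\sigma<0.$$
So type $0$ underbids. For $m\ge1$ we use the identity
$$\psi_m=(2-q)V_m+(K-N\sigma)\delta_m+\big(1-\tfrac{mn}N\big)X_m,$$
which follows from (\ref{e:du}). Since $\psi_m(\sigma_m^+)=\psi_m(\sigma_m^-)$, formula (\ref{e:clt}) gives, with $z=z_{L-m}$,
$$(2-q)\big(V_m(\sigma_m^+)-V_m(\sigma_m^-)\big)\to2z\varphi(z)-(2-m)\big(\Phi(z)-\tfrac12\big).$$
For $m\ge2$ the limit is positive, so type $m$ overbids. For $m=1$ use the expansion $\Phi(z)-\frac12=z\varphi(z)B(z^2)$, where $B(t)=1+\frac t3+\frac{t^2}{3\cdot5}+\frac{t^3}{3\cdot5\cdot7}+\cdots$. The limit has the sign of $2-B(t)$ for $t=2(L-1)\ln\frac32$. If $L\le3$, then $t<1.63$ and $B(t)\le1+\frac{t/3}{1-t/5}<2$, so type $1$ overbids. If $L\ge4$, then $t>2.4$ and $B(t)>1+\frac t3+\frac{t^2}{15}>2$, so he underbids.
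\smallskip

6. {\em Existence.} Let $\sigma_L=q$, let $\sigma_m$ be the better root for $m<L$, and put $x_m=X_m(\sigma_m)$ and $U_m=W_m$. By the definition of the roots and (\ref{e:far}), condition (A) of the preceding proof holds. So the bids are distinct.

Fix $x\in(0,1)$. By (M), the equation $u_m(x,t)=W_m$ has at most one solution $t_m\in[0,1]$. Put $t_m=\infty$ if there is none. Type $m$ gains from the bid $x$ exactly when the response exceeds $t_m$. Let $b$ be the largest type minimizing $t_m$. We claim that
\begin{equation}\label{e:sb}
s_b(x)\le t_b .
\end{equation}
Otherwise $t_b$ is finite and $X_b(t_b)<x$. Then $V_b(t_b)>W_b$, and so $b<L$. Let $s^-<t_b<s^+$ be the roots of $V_b=W_b$. They lie in $[\sigma_b^-,\sigma_b^+]$, so $\psi_b(s^\pm)\ge W_{b+1}$. Type $b$ is indifferent between $(x,t_b)$ and $(X_b(s^\pm),s^\pm)$, and $h_b(t_b)\ge\min h_b(s^\pm)$ by Lemma~\ref{l:h}(1). Hence $u_{b+1}(x,t_b)\ge\min\psi_b(s^\pm)\ge W_{b+1}$. This means that $t_{b+1}\le t_b$, contrary to the choice of $b$.

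If $x$ is unused, we attribute it to type $b$. By (\ref{e:sb}) no type gains from it. This belief satisfies D1: if $D_i(x)\ne\emptyset$, then $s_L(x)\le t_b\le t_i<s_0(x)$, so $t_b\in\bar D_b(x)\setminus D_i(x)$.

If $x=x_m$, then $t_i\ge\sigma_m=t_m$ for $i>m$ by (A). If some type gained from $x_m$, we would have $b<m$ and $t_b<\sigma_m=s_m(x)<s_b(x)$, contrary to (\ref{e:sb}). Finally, under any belief the bids $0$ and $1$ give each type $i$ at most $i<W_i$. So we have obtained a D1 equilibrium.\qed

\section{Conclusion}

A public toehold of $o(\sqrt n)$ shares leaves the investor's gain near $\sqrt{n/\pi}$ and the probability of takeover near $\frac12$. Doubt about even one share changes both by a constant factor for the investor without a toehold: in the D1 outcome his profit falls to about $\frac23\sqrt{n/\pi}$ and his probability of takeover to about $0.184$. If a secret toehold is uniformly distributed on $\{0,\dots,L\}$ and $L$ is much larger than $\log n$, then in every equilibrium of our model the takeover is almost certain, and the investor's expected gain is $O(\sqrt n/L)$. Thus for $\log n\ll L\ll\sqrt n$, with the distribution of the toehold held fixed, secrecy asymptotically doubles the expected value created by the offer and removes almost all of the investor's gain.

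\end{document}
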